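# Global convergence of an online local learning algorithm for linear discriminant analysis with a logarithmic lateral gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the laterally connected Hebbian network of Demir and Ozmehmet for the problem $Aw=\lambda Bw$, where $A$ and $B$ are positive definite and need not commute. Suppose that $\|B\|\le1$, that the wanted eigenvalues are simple, and that the lateral lines have a fixed gain logarithmic in the conditioning of the pair. For bounded, asymptotically unbiased inputs and capped, square-summable steps, we prove that all neurons, trained together from a random start, converge almost surely to the ordered generalized eigenvectors. We also find the exact gain needed for local stability on all pairs, and show that the original convergence theorem fails without a restriction on the scale of $B$.

*Keywords:* Linear discriminant analysis; Generalized eigenvalue problem; Local learning; Global convergence

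## 1. Introduction

Linear discriminant analysis (LDA) selects the directions along which classes are best separated relative to their spread. These directions are the leading solutions of a generalized eigenvalue problem (GEP) $Aw=\lambda Bw$ formed from the scatter matrices. Chatterjee and Roychowdhury (1997) computed them online with a non-local rule. Demir and Ozmehmet (2005) obtained a local rule by extending the APEX network of Kung et al. (1994). Their Theorem 1 asserts that neuron $j$ finds the $j$th eigenvector, provided that the earlier neurons have already converged and all eigenvalues are distinct. Its proof splits the dynamics into $2\times2$ systems (their Eqs. (24) and (25)), a step that is justified for commuting matrices but not in general.

Later work has treated other algorithms. Chen et al. (2018) analyzed a stochastic Hebbian rule for commuting pairs. Bhatia et al. (2018) proved finite-sample bounds for the first eigenvector of a general pair. Gemp et al. (2023) proved convergence to several ordered eigenvectors for a non-local full-batch method, and conjectured it for a stochastic variant. For local networks with several outputs, Centorrino et al. (2025) and Lipshutz and Lipshutz (2026) obtained global results. These concern the averaged differential equation, the case $B=I$, and the principal subspace. We know of no earlier proof of almost sure global convergence for a local online network that extracts several eigenvectors of a noncommuting pair.

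In this work we give such a proof. We keep the rule of Demir and Ozmehmet, amplify its lateral signals by a fixed factor, and cap the step when the weights are large. All neurons learn simultaneously, unwanted eigenvalues may be repeated, and boundedness of the weights is proved. With suitable steps and a sufficiently small input bias, the error is $o(n^{-\gamma})$ for every $\gamma<1/2$.

Our second result is that the solution is linearly stable for all pairs with a given $\|B\|$ exactly when the gain $\kappa$ is at least $\max(1,\|B\|)$. The original rule has $\kappa=1$. For that rule we prove local stability when $\|B\|\le1$, and failure on some pairs when $\|B\|>1$. Its global convergence when $\|B\|\le1$ is not settled here.

Several ideas are borrowed. The stabilizing role of fast lateral learning is known from local analyses of principal component networks (Leen, 1991; Hornik and Kuan, 1992). Our Lyapunov function combines a logarithmic potential, as in Miao and Hua (1998), with a correction in the style of Brayton and Moser (1964). The pathwise treatment of unstable equilibria is in the spirit of Panageas et al. (2019) and Qiu et al. (2026).

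Section 2 describes the algorithm and Section 3 analyzes it. Section 4 gives the counterexample, Section 5 applies the result to LDA, and Section 6 concludes.

## 2. Learning algorithm

### 2.1. Hebbian learning with a lateral gain

There are $m\le d$ neurons. Neuron $j$ has feedforward weights $w_j\in\mathbb R^d$ and lateral weights $a_j=(a_{ji})_{i<j}$. Write $z_j=(w_j,a_j)$ and $Z=(z_1,\dots,z_m)$. Given observations $A(n),B(n)$, put

$$q_j=w_j-\sum_{i<j}a_{ji}q_i,\qquad \hat\sigma_j=q_j^TA(n)q_j .$$

With the right sides evaluated at time $n$, the updates are

$$w_j(n+1)=w_j+\eta_j(n)\,[A(n)q_j-\hat\sigma_jB(n)w_j],\tag{1}$$

$$a_{ji}(n+1)=a_{ji}+\eta_j(n)\,[\kappa\, q_i^TA(n)q_j-\hat\sigma_ja_{ji}].\tag{2}$$

For $\kappa=1$ this is rule (15), (16) of Demir and Ozmehmet, in their matrix form (21), (22). For general $\kappa$ it is the same rule with lateral weights $a_{ji}/\sqrt\kappa$ and lateral signals multiplied by $\sqrt\kappa$.

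Since the updates are cubic, a large step can overshoot. We therefore use

$$\eta_j(n)=\min\{\eta(n),|z_j(n)|^{-4}\}.\tag{3}$$

### 2.2. Online form

Let $A(n)=gg^T$ and $B(n)=hh^T$ for two input vectors $g,h$. The outputs are $y_j=w_j^Tg-\sum_{i<j}a_{ji}y_i$, and the brackets in (1), (2) become

$$y_jg-y_j^2(w_j^Th)h,\qquad \kappa y_iy_j-y_j^2a_{ji}.\tag{4}$$

Each synapse uses only its own input and quantities belonging to its own neuron. A step costs $O(dm)$ operations.

## 3. The convergence analysis

We make four assumptions.

**(A1)** $A$ and $B$ are symmetric positive definite. Their generalized eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, of which the first $m$ are simple. The eigenvectors $e_i$ are $B$-orthonormal.

**(A2)** $A(n)$ and $B(n)$ are symmetric, positive semidefinite, bounded by a deterministic constant, and $\mathcal F_{n+1}$-measurable for a filtration $(\mathcal F_n)$. With $\mathbb E_n$ denoting conditional expectation given $\mathcal F_n$, the bias

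$$\varepsilon(n)=\|\mathbb E_nA(n)-A\|+\|\mathbb E_n[A(n)\otimes B(n)]-A\otimes B\|$$

satisfies $\varepsilon(n)\to0$ and $\sum\eta(n)\varepsilon(n)^2<\infty$ almost surely.

**(A3)** The steps $\eta(n)>0$ are deterministic, with $\sum\eta(n)=\infty$ and $\sum\eta(n)^2<\infty$.

**(A4)** $Z(0)$ has a density and is independent of $\mathcal F_\infty$.

Assumption (A2) allows independent single samples. It also allows running averages, which may be taken $\mathcal F_n$-measurable. Convergence of the separate expectations would not suffice: if $d=1$ and $A(n)=B(n)$ is a nonconstant i.i.d. sequence, the mean update does not vanish at $e_1$.

Call $Z$ a *solution* if $z_j=(\pm e_j,0)$ for every $j$.

**Theorem 1.** *Assume (A1)–(A4) and $\|B\|\le1$. Let $b$ be the least eigenvalue of $B$, and suppose that*

$$\kappa\ge10^4(1+\log\Gamma),\qquad \Gamma=\frac{\lambda_1}{b\lambda_d}.\tag{5}$$

*Then, almost surely, the cap in (3) acts only finitely often and, for every $j\le m$,*

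$$w_j(n)\to e_j\ \text{or}\ -e_j,\qquad a_j(n)\to0,\qquad q_j(n)^TAq_j(n)\to\lambda_j.\tag{6}$$

*If also $\eta(n)=\log(n+2)/(n+2)$ and $\varepsilon(n)=o(n^{-\gamma})$ almost surely, where $0<\gamma<1/2$, then the errors in (6) are $o(n^{-\gamma})$ almost surely.*

The bound (5) involves neither the eigenvalue gaps nor $d$ or $m$. We have not optimized its constant.

**Theorem 2.** *Assume (A1)–(A4) and let $\beta=\|B\|$.*

*(i) If $\kappa\ge\max(1,\beta)$, every solution is an exponentially stable equilibrium of the mean dynamics. Almost surely, $Z(n)$ does not converge to a point that is not a solution.*

*(ii) For any $\beta>0$ and $0<\kappa<\max(1,\beta)$, there is a pair with $d=m=2$ and $\|B\|=\beta$ for which (6) has probability zero.*

### 3.1. The mean flow of one neuron

From now on $\mathbb E_n$ also conditions on $Z(0)$. We repeatedly use a standard consequence of (A3) and stopping: a martingale whose increments are $O(\eta(n))$ for bounded weights converges almost surely on the event that the weights stay bounded.

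Fix $j$ and the signs of $e_1,\dots,e_{j-1}$. Put

$$E=[e_1,\dots,e_{j-1}],\qquad G(n)=[q_1(n),\dots,q_{j-1}(n)],\qquad z=(w,a)=z_j.$$

Let $f_n(z)$ be the cubic map given by the brackets in (1), (2). Let $f$ be the same map with $(A,B,E)$ in place of $(A(n),B(n),G(n))$.

Write $w=Vx$ with $V=[e_1,\dots,e_d]$, and put $\Lambda=\operatorname{diag}(\lambda_i)$ and $C=V^TB^2V$. The symmetric matrix $C=V^{-1}BV$ has the spectrum of $B$. Subscripts $-$ and $+$ denote the coordinates $i<j$ and $i\ge j$, padded with zeros when necessary. Define

$$u=x_--a,\quad \xi=(u,x_+),\quad p=\Lambda\xi,\quad \sigma_\pm=\xi_\pm\cdot p_\pm,\quad \sigma=\sigma_-+\sigma_+,$$

and $\pi=p/\sigma$ when $\sigma>0$. The equation $\dot z=f(z)$ reads

$$\dot x=C(p-\sigma x),\qquad \dot a=\kappa p_--\sigma a.\tag{7}$$

The ordering of the eigenvalues gives

$$|p_+|^2\le\lambda_j\sigma_+\le\lambda_j^2|x|^2,\qquad |p_-|^2\ge\lambda_j\sigma_-\ge\lambda_j^2|u|^2.\tag{8}$$

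Call a compact set of equilibria *uniformly unstable* if there is $c_0>0$ such that, at each of its points, $Df$ has an eigenvalue with real part above $c_0$ and none with real part $c_0$.

**Lemma 1.** *Let $\kappa\ge\max(1,\beta)$. The equilibria of (7) form the subspace $\mathcal Z=\{\sigma=0\}$ and the spheres*

$$S_\lambda=\{(w,0):Aw=\lambda Bw,\ w^TBw=1\},\qquad\lambda\in\{\lambda_j,\dots,\lambda_d\}.$$

*At $(\pm e_j,0)$ all eigenvalues of $Df$ have negative real part. The other spheres, and all compact subsets of $\mathcal Z$, are uniformly unstable.*

**Proof.** At an equilibrium with $\sigma>0$ we have $\sigma u=(1-\kappa)\Lambda_-u$, so $u=0$. It follows that $x_-=a=0$, $\Lambda x=\sigma x$ and $|x|=1$.

On $\mathcal Z$ the Jacobian is constant. Its nonzero eigenvalues are those of $(C-\kappa\Pi)\Lambda$, where $\Pi$ projects onto the $-$ coordinates. This matrix is similar to the symmetric matrix $\Lambda^{1/2}(C-\kappa\Pi)\Lambda^{1/2}$, whose $(j,j)$ entry is positive. Hence it has a positive eigenvalue.

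At a point of $S_\lambda$ put $\mu_i=\lambda_i/\lambda$ for $i<j$, and $H=\Lambda_+/\lambda-2x_+x_+^T$. For $\operatorname{Re}\nu>-1$ the $a$-block of $\nu I-Df/\lambda$ is invertible. Its Schur complement is $C\Theta(\nu)$, where

$$\Theta(\nu)=\nu C^{-1}+I-\operatorname{diag}(\psi_1(\nu),\dots,\psi_{j-1}(\nu),H),\qquad \psi_i(\nu)=\mu_i-\frac{\kappa\mu_i^2}{\nu+1+\kappa\mu_i}.$$

Since $C^{-1}\succeq I/\kappa$, the matrix

$$C^{-1}-\operatorname{diag}\big((\kappa\mu_i^2|\nu+1+\kappa\mu_i|^{-2})_{i<j},\,0\big)$$

is positive definite. It equals $\operatorname{Im}\Theta(\nu)/\operatorname{Im}\nu$ for nonreal $\nu$, and $\Theta'(\nu)$ for real $\nu$. Thus every eigenvalue of $Df/\lambda$ with real part above $-1$ is real, and $\Theta$ is increasing on $(-1,\infty)$.

Now $\Theta(0)$ is block diagonal, with positive entries $1-\mu_i/(1+\kappa\mu_i)$ and the block $I-H$. If $\lambda=\lambda_j$, it is positive definite, which proves stability.

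If $\lambda<\lambda_j$, its $(j,j)$ entry is negative, whereas $\Theta(\nu)\succ0$ for large $\nu$. So $Df$ has a positive eigenvalue. Because $\Theta'(0)\succ0$, the order of vanishing of $\det\Theta$ at $0$ is $\dim\ker\Theta(0)=\dim S_\lambda$. This is constant on the sphere. By compactness the nonzero eigenvalues stay away from zero, and any small $c_0$ will do. □

### 3.2. Avoidance of unstable equilibria

**Lemma 2.** *Let $\kappa>0$ and let $\mathcal C$ be uniformly unstable. The event that $G(n)\to E$ and $\operatorname{dist}(z(n),\mathcal C)\to0$ has probability zero.*

**Proof.** Fix the data. The map $Z(n)\mapsto Z(n+1)$ is piecewise rational, with a block triangular Jacobian. The determinant of an uncapped diagonal block equals $\det(I+\eta(n)A(n))>0$ at $Z=0$. That of a capped block tends to $1$ as $|z_j|\to\infty$. Neither rational function vanishes identically, so preimages of null sets are null. Hence each $Z(n)$ has a conditional density given the data.

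Next we remove the noise by a change of variables. When $G(n)\to E$, we have $\mathbb E_nf_n\to f$, and almost surely the tails

$$R_n=\sum_{k\ge n}\eta(k)(f_k-\mathbb E_kf_k)$$

exist and tend to zero in the finite-dimensional space of cubic maps. They depend only on the data and the earlier neurons. Put $\hat z(n)=z(n)+R_n(z(n))$. An uncapped step from $z=z(n)$ gives

$$\hat z(n+1)-\hat z(n)=\eta(n)\mathbb E_nf_n(z)+R_{n+1}(z+\eta(n)f_n(z))-R_{n+1}(z).$$

Therefore, on a fixed large ball and for large $n$,

$$\hat z(n+1)=\hat z(n)+\eta(n)\,(f+r_n)(\hat z(n)),\qquad \|r_n\|_{C^1}\to0.\tag{9}$$

Near $\mathcal C$ the matrix $J=Df(z)-c_0I$ is hyperbolic. Let $\Pi_u,\Pi_s$ be its unstable and stable spectral projections, and define the symmetric matrix $P(z)$ by

$$\Delta^TP(z)\Delta=2\int_0^\infty\big(|e^{-tJ}\Pi_u\Delta|^2-|e^{tJ}\Pi_s\Delta|^2\big)\,dt.$$

It depends smoothly on $z$, has a positive direction, and satisfies $J^TP+PJ\succeq I$.

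Choose $r$ small, then $\theta$ much smaller than $r$. Let $n_0$ be such that $\eta(n)$, $\|R_n\|_{C^1}$ and $\|r_n\|_{C^1}$ are at most $\theta$ for $n\ge n_0$. Consider two orbits $\hat z,\tilde z$ of (9) that stay within $\theta$ of $\mathcal C$ from time $n_0$. Put $\Delta=\hat z-\tilde z$ and $\phi=\Delta^TP(\hat z)\Delta$. If $|\Delta|\le r$, then

$$2\Delta^TP(\hat z)\,(f(\hat z)-f(\tilde z))\ge2c_0\phi+\tfrac12|\Delta|^2.$$

Suppose also that $\phi\ge0$. Both values of $f$ are $O(\theta)$, so $|\Delta|=O(\theta)$, and $|\Delta|\le r$ holds at the next step. Since $P(\hat z)$ changes by $O(\theta\eta(n))$ in one step,

$$\phi(n+1)\ge(1+2c_0\eta(n))\phi(n)+\tfrac14\eta(n)|\Delta(n)|^2.$$

Thus $0<|\Delta(n_0)|\le r$ and $\phi(n_0)\ge0$ would force $\phi\to\infty$, which is impossible.

Locally, the closed set of starting points of such orbits therefore meets each line parallel to a positive direction of $P$ at most once. It is a null set for each value of the data and of the earlier neurons at time $n_0$. Fubini's theorem and a union over $n_0$ finish the proof. □

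### 3.3. A trapping region

In Sections 3.3 and 3.4 we assume $\|B\|\le1$ and (5). Put

$$\delta=b\lambda_d/\kappa,\qquad L=\log(\kappa\Gamma),\qquad D=\sigma_+-3\sigma_-,\qquad \|z\|_*^2=|x|^2+|u|^2/\kappa.$$

Condition (5) implies $14+5L<\kappa/100$. Let $\mathcal B=\{z:|x|^2\le\kappa/100\}$.

**Lemma 3.** *Along (7), $\dot D\ge\kappa\delta\sigma$ whenever $\sigma|x|^2\le\kappa\delta/50$. Moreover, there are a compact set $\Omega$ disjoint from $\mathcal Z$ and a continuous function $W$ on $\Omega$ with the following properties.*

*(a) For positive times the flow maps $\Omega$ into its interior. The function $W$ increases strictly along nonconstant orbits and equals $\log\lambda-1$ on $S_\lambda$.*

*(b) An orbit starting with $\|z\|_*^2\le4$ either meets $\Omega$ or has a limit point in $\mathcal Z$ with $|x|^2\le10+3L$.*

*(c) An orbit starting with $|x|^2\le11+3L$, $D\ge0$ and $\sigma>0$ meets $\Omega$.*

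**Proof.** Put $Q=p^TCp$, so that $Q\ge\kappa\delta\sigma$. From (7) and $a=x_--u$,

$$\begin{aligned}\tfrac12\dot D&=(p-4p_-)^TC(p-\sigma x)+3\kappa|p_-|^2-3\sigma p_-\cdot x+3\sigma\sigma_-\\&\ge\tfrac34Q+(3\kappa-16)|p_-|^2+3\sigma\sigma_--\sigma|x|\big(\sqrt Q+7|p_-|\big).\end{aligned}\tag{10}$$

If $\sigma|x|^2\le\kappa\delta/50$, then $\sigma|x|\le\sqrt Q/7$. The subtracted term is then at most $Q/4+3|p_-|^2$, so $\dot D\ge Q$. This proves the first assertion. We now examine two parts of $\mathcal B\setminus\mathcal Z$.

*Case I ($D\le\delta$).* If $\sigma_-<\sigma/8$, then $\sigma<2\delta$ and the preceding estimate applies. Otherwise (8) gives $\sqrt Q\le|p|\le3|p_-|$, and the subtracted term in (10) is at most

$$\sqrt\kappa\,\sigma|p_-|\le\kappa|p_-|^2+\sigma^2/4\le\kappa|p_-|^2+2\sigma\sigma_-.$$

Hence $\dot D\ge Q>0$ throughout Case I. Also,

$$\frac{d}{dt}|x|^2=2x^TCp-2\sigma x^TCx\le\min\Big\{\frac{Q}{2\sigma},\,2|x|\sqrt Q\Big\}.$$

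Using $\sigma\ge|D|/3$, $Q\ge\kappa\delta\sigma$ and $|x|\le\sqrt\kappa/10$, we obtain

$$\frac{d|x|^2}{dD}\le\min\Big\{\frac{3}{2|D|},\,\frac{1}{2\sqrt{\delta|D|}}\Big\}.\tag{11}$$

*Case II ($D>0$).* Let a prime denote $\sigma^{-1}d/dt$, and put

$$v=x'=C(\pi-x),\qquad s=a'/\kappa=\pi_--a/\kappa,\qquad \tilde u=\sigma\Lambda_-^{-1}a/\kappa.$$

Then $\sigma\Lambda_-^{-1}s=u-\tilde u$. Define

$$T=\sigma s^T\Lambda_-^{-1}s,\qquad \omega=s\cdot(u+\tilde u)=\frac{\sigma_-}{\sigma}-\frac{a\cdot\tilde u}{\kappa},$$

$$W=\log\sigma-|x|^2+|a|^2/\kappa-2T.$$

We have $u'=v_--\kappa s$ and $s'=\Lambda_-u'/\sigma-(\sigma'/\sigma)\pi_--s$. Differentiation gives

$$\begin{aligned}\sigma'/(2\sigma)&=\pi\cdot v-\kappa|s|^2-a\cdot s,\\ \tfrac12\big(\log\sigma-|x|^2+|a|^2/\kappa\big)'&=v^TC^{-1}v-\kappa|s|^2,\\ T'&=2s\cdot u'-2T-\omega\sigma'/\sigma.\end{aligned}$$

Combining these,

$$\tfrac12W'=v^TC^{-1}v+\kappa(1-2\omega)|s|^2+2T-2s\cdot v_-+2\omega(\pi\cdot v-a\cdot s).\tag{12}$$

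Let $\ell=\sqrt{\sigma/\lambda_j}$. Since $\sigma_-<\sigma/4$, (8) yields

$$\ell\le2|x|,\qquad |u|\le\ell/2,\qquad |a|\le2|x|,\qquad |\pi_+|\le1/\ell.$$

Hence $\ell|a|\le\kappa/25$, $|\tilde u|\le\ell/25$ and $0\le a\cdot\tilde u/\kappa\le1/625$. It follows that $|\omega|\le\min\{1/4,\ell|s|\}$, and so

$$|\omega||\pi|\le|\omega|\big(|s|+|a|/\kappa+|\pi_+|\big)\le\tfrac32|s|,\qquad |\omega||a|\le\kappa|s|/25.$$

Substitution in (12) gives

$$\tfrac12W'\ge|v|^2+0.42\,\kappa|s|^2-5|s||v|\ge\tfrac12|v|^2+|s|^2.\tag{13}$$

Furthermore, $0\le T\le(1/2+1/25)^2$ and $|a|^2/\kappa\le1/25$, so

$$\big|W-\log\sigma+|x|^2\big|\le1.\tag{14}$$

*Construction of $\Omega$.* Set

$$\Omega=\{z\in\mathcal B:\ D\ge\delta,\ W\ge\log\delta-13-3L\}.$$

This set is compact. On it $\sigma/\delta\le\kappa^2\Gamma$, so (14) gives $|x|^2\le14+5L<\kappa/100$. Thus $\Omega$ does not touch the boundary of $\mathcal B$. On $D=\delta$ we have $\dot D>0$ by Case I. By (13), $W$ increases strictly except at equilibria, and these lie in the interior of $\Omega$. This proves (a). Note also that, by (14), $\Omega$ contains every point with $D\ge\delta$ and $|x|^2\le12+3L$.

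In (b), initially $|D|\le12\kappa\lambda_1=12\kappa^2\Gamma\delta$. As long as $D\le\delta$, integration of (11) gives

$$|x|^2\le4+2+\tfrac32\log(12\kappa^2\Gamma)\le10+3L,$$

so the orbit stays in $\mathcal B$. If $D\ge\delta$ at some time, the orbit meets $\Omega$. Otherwise $\int\sigma\,dt<\infty$, and the orbit has a limit point in $\mathcal Z$.

In (c), suppose that initially $D<\delta$. Then $D$ becomes positive at once, and reaches $\delta$ because $\dot D\ge\kappa\delta D$. Meanwhile $|x|^2$ grows by at most $1$, by (11). □

### 3.4. Boundedness and return of the iterates

The subspace $\mathcal Z$ is unbounded when $j>1$, and the mean flow has no restoring force along it. We must show that the noise and the motion of the earlier neurons cannot carry the weights away along $\mathcal Z$. Put $\varepsilon_1(n)=\varepsilon(n)+\|G(n)-E\|$.

**Lemma 4.** *On the event that $\varepsilon_1(n)\to0$ and $\sum\eta(n)\varepsilon_1(n)^2<\infty$, the following hold almost surely. The sequence $z(n)$ is bounded. If its limit set $K$ is not contained in $\mathcal Z$, then*

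*(a) $K$ contains a point with $\|z\|_*^2\le4$;*

*(b) every point of $K\cap\mathcal Z$ is a limit of points of $K$ with $\sigma>0$ and $D\ge0$.*

**Proof.** Write $f(z)=Nq^\circ-\sigma\tilde Bz$, where

$$q^\circ=w-Ea=V\xi,\qquad Nq=(Aq,\kappa E^TAq),\qquad \tilde Bz=(Bw,a).$$

Let $M=(\kappa I-C_{--})^{-1}$, so that $I/\kappa\preceq M\preceq I/(\kappa-1)$, and define

$$U(z)=|w|^2-|a|^2/\kappa+6u^TMu.$$

Since $|w|\ge|x|$ and $|a|^2\le2|x|^2+2|u|^2$, this quadratic form is positive definite. By (8), $|u||p_+|\le\sigma/2$. Therefore

$$\tfrac12\nabla U\cdot Nq^\circ=\sigma-6\sigma_-+6u^TMC_{-+}p_+\le\tfrac32\sigma,\tag{15}$$

$$\begin{aligned}\tfrac12\nabla U\cdot\tilde Bz&=|x|^2-|a|^2/\kappa+6u^TM\big(u-((I-C)x)_-\big)\\&\ge\Big(1-\frac2\kappa-\frac3{\kappa-1}\Big)|x|^2+\frac{|u|^2}\kappa\ \ge\ \tfrac12\|z\|_*^2.\end{aligned}\tag{16}$$

The vector $N^T\nabla U$ depends on $z$ only through $q^\circ$: the first two terms of $U$ contribute $2Aq^\circ$, and $u=E^TBq^\circ$. Thus $N^T\nabla U=Sq^\circ$ for a fixed matrix $S$, and (15) says that $q^TSq\le3q^TAq$ for every $q$.

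Now take $q=w-G(n)a=q^\circ+O(\varepsilon_1|z|)$ and $\bar\sigma=q^TAq$. For $\varepsilon_1\le1$,

$$\mathbb E_nf_n(z)=Nq-\bar\sigma\tilde Bz+O(\varepsilon_1|q|+\varepsilon_1|q|^2|z|).$$

Together with (15) and (16), this gives

$$\nabla U\cdot\mathbb E_nf_n\le\bar\sigma(3-\|z\|_*^2)+O(\varepsilon_1|q||z|+\varepsilon_1|q|^2|z|^2).$$

By (3), $\eta_j|z|^2\le\sqrt\eta$. The second-order term in the increment of $U$ is therefore $O(\eta_j|q|^2(\eta+\sqrt\eta\,|z|^2))$. Since $A\succ0$, we have $|q|^2=O(\bar\sigma)$. Applying Young's inequality to $\varepsilon_1|q||z|$, we find deterministic constants $c,\varepsilon_0>0$ such that, for large $n$ and $\varepsilon_1(n)\le\varepsilon_0$,

$$\mathbb E_nU(z(n+1))\le U(z(n))+\eta_j\bar\sigma\,(3.1-0.9\|z\|_*^2)+c\eta\varepsilon_1^2.\tag{17}$$

*Boundedness.* Let $U_1$ be the maximum of $U$ on $\{\|z\|_*^2\le4\}$. Choose a smooth nondecreasing function $\chi$ that vanishes on $[0,U_1]$ and has slope $1$ beyond $U_1+1$. A step changes $z$ by $O(\sqrt\eta\,|z|)$. For large $n$, the second-order Taylor remainder of $\chi$ thus vanishes when $U\ge2(U_1+1)$, and is $O(\eta^2)$ otherwise. By (17),

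$$\mathbb E_n\chi(U(z(n+1)))\le\chi(U(z(n)))+O(\eta\varepsilon_1^2+\eta^2).$$

A nonnegative adapted sequence with $\mathbb E_nX_{n+1}\le X_n+b_n$, where $b_n\ge0$ is adapted, converges almost surely on $\{\sum b_n<\infty\}$ (Robbins and Siegmund, 1971). Apply this from each large starting time, stopping when $\varepsilon_1$ first exceeds $\varepsilon_0$. It follows that $z(n)$ is bounded. In particular, $\eta_j(n)=\eta(n)$ eventually.

*(a)* We have $\limsup\sigma>0$ and $\bar\sigma-\sigma\to0$, and $z$ moves by $O(\eta)$ per step. Hence $\sum\eta\bar\sigma=\infty$. If $\|z(n)\|_*^2\ge4$ for all large $n$, then (17) and convergence of the martingale part would give $U\to-\infty$.

*(b)* We have $|\nabla D|=O(\sqrt\sigma)$ and, along the bounded trajectory, $\mathbb E_nf_n=f+O(\varepsilon_1)$. When $\sigma$ is small, the first assertion of Lemma 3 gives

$$D(n+1)-D(n)\ge\tfrac12\kappa\delta\,\eta\sigma-O(\eta\varepsilon_1^2+\eta^2)+\zeta_D(n),\tag{18}$$

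where $\sum\zeta_D(n)$ is a convergent martingale.

Position along $\mathcal Z$ is measured by $Y=\kappa E^Tw-a$. Indeed, the linear map $z\mapsto(Y,\xi)$ is injective, because $Y=(\kappa E^TE-I)a$ on $\mathcal Z$ and $E^TE\succeq I$. From (1) and (2),

$$Y(n+1)-Y(n)=\eta\big[\kappa(E-G(n))^TA(n)q+O(|q|^2)\big]=O(\eta\sigma+\eta\varepsilon_1^2).\tag{19}$$

Let $z(n_k)\to z^\circ\in\mathcal Z$, and fix a small $t$ with $0<t<\limsup\sigma$. Let $n_k'$ be the first time after $n_k$ at which $\sigma\ge t$. Then $\sigma(n_k')\to t$ and $D(n_k)\to0$. Summing (18) gives

$$t+o(1)\ge D(n_k')\ge\tfrac12\kappa\delta\sum_{n_k\le n<n_k'}\eta\sigma-o(1).$$

By (19), any limit point $z_t\in K$ of $z(n_k')$ has $\sigma=t$, $D\ge0$ and $|Y(z_t)-Y(z^\circ)|=O(t)$. Hence $z_t\to z^\circ$ as $t\to0$. □

### 3.5. Proofs of Theorems 1 and 2(i)

We use two results of Benaïm (1999, Proposition 4.1, Theorem 5.7 and Proposition 6.4). Suppose that (A3) holds and that a bounded sequence satisfies

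$$z(n+1)=z(n)+\eta(n)[f(z(n))+o(1)+\zeta(n)],$$

where $f$ is smooth and $\sum\eta\zeta$ converges. First, its limit set $K$ is compact, connected, invariant and internally chain transitive for the flow of $f$. Second, suppose that a continuous function on $K$ increases strictly along nonconstant orbits and takes finitely many values at equilibria. Then $K$ consists of equilibria, and the function is constant on $K$.

**Proof of Theorem 1.** We show by induction that $Z_j=(z_1,\dots,z_j)$ converges almost surely to a solution $Z_j^*$ of the network with $j$ neurons, and that

$$\sum_n\eta(n)|Z_j(n)-Z_j^*|^2<\infty.\tag{20}$$

There is nothing to prove for $j=0$. Assume the claim for $j-1$. Since $G(n)$ is a polynomial in $Z_{j-1}(n)$, the event in Lemma 4 occurs for one of the finitely many choices of signs in $E$. So $z(n)$ is bounded, and the quoted results apply. By Lemmas 1 and 2, applied to countably many compact subsets of $\mathcal Z$, almost surely $K\not\subset\mathcal Z$.

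We claim that $K$ meets $\Omega$. Follow the orbit of the point supplied by Lemma 4(a), which lies in $K$. By Lemma 3(b), it meets $\Omega$ or has a limit point in $K\cap\mathcal Z$ with $|x|^2\le10+3L$. In the second case, Lemma 4(b) supplies a point of $K$ to which Lemma 3(c) applies. This proves the claim.

For times $t\ge1$ the flow maps $\Omega$ into a fixed compact subset of its interior. Chains with sufficiently small jumps therefore cannot leave $\Omega$, and chain transitivity gives $K\subset\Omega$. The function $W$ now shows that $K$ lies in a single sphere $S_\lambda$. Lemmas 1 and 2 exclude $\lambda<\lambda_j$. Since $K$ is connected, it is one of the two points $(\pm e_j,0)$.

To prove (20), let $\mathcal J$ be the Jacobian at $Z_j^*$ of the mean dynamics of the first $j$ neurons. It is block triangular, so by Lemma 1 its eigenvalues have negative real part. The error $\Delta=Z_j-Z_j^*$ eventually satisfies

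$$\Delta(n+1)=\Delta(n)+\eta(n)\big[(\mathcal J+o(1))\Delta(n)+O(\varepsilon(n))+\zeta(n)\big],\tag{21}$$

where $\zeta(n)$ is a martingale difference that is bounded along the trajectory. Choose $P\succ0$ with $\mathcal J^TP+P\mathcal J=-I$. For large $n$, the increment of $\Delta^TP\Delta$ is at most

$$-\tfrac12\eta|\Delta|^2+O(\eta\varepsilon^2+\eta^2)+2\eta\Delta^TP\zeta.$$

For each of the finitely many possible $Z_j^*$, the last terms have a convergent sum. This gives (20), completes the induction, and proves (6).

For the rate, note that $(1+1/n)^\gamma=1+o(\eta(n))$. Also, $\sum\eta(n)(n+1)^\gamma\zeta(n)$ converges because $\gamma<1/2$. Put

$$\tilde\Delta(n)=n^\gamma\Delta(n)+\sum_{k\ge n}\eta(k)(k+1)^\gamma\zeta(k).$$

Then (21) becomes

$$\tilde\Delta(n+1)=[I+\eta(n)(\mathcal J+o(1))]\tilde\Delta(n)+o(\eta(n)).$$

In the norm defined by $P$, the matrix in brackets eventually has norm at most $1-c\eta(n)$ for some $c>0$. Hence $\tilde\Delta(n)\to0$, and $\Delta(n)=o(n^{-\gamma})$. □

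**Proof of Theorem 2(i).** Stability follows from Lemma 1 and the triangular form of the Jacobian. If $Z(n)$ converges, its limit is almost surely an equilibrium of the mean dynamics, because $\sum\eta=\infty$ and the martingale part converges. Suppose that this limit is not a solution, and let $j$ be its first incorrect neuron. Then $G(n)\to E$ for some choice of signs, and $z_j(n)$ tends to $\mathcal Z$ or to a sphere $S_\lambda$ with $\lambda<\lambda_j$. By Lemmas 1 and 2, this has probability zero. □

## 4. Failure below the threshold

**Proof of Theorem 2(ii).** Take $B=\beta I$ and $A=\beta\operatorname{diag}(\mu,1)$ with $\mu>1$. For $j=2$, the Jacobian of (7) at $(\pm e_2,0)$ has the $(x_1,a)$ block

$$\begin{pmatrix}\beta(\mu-1)&-\beta\mu\\ \kappa\mu&-\kappa\mu-1\end{pmatrix}.$$

Its trace is $(\beta-\kappa)\mu-\beta-1$, and its determinant is $\beta(1+(\kappa-1)\mu)$. For large $\mu$, the trace is positive if $\kappa<\beta$, and the determinant is negative if $\kappa<1$. In either case an eigenvalue has positive real part. Lemma 2, applied to each of the two points, shows that (6) has probability zero. □

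Multiplying $A$ by a positive constant only rescales time in (7). Taking $\mu=4$ and $\beta=2$, we see that the rule with $\kappa=1$ fails for the between-class and total scatter matrices

$$S_b=\operatorname{diag}(1,1/4),\qquad S_m=2I,$$

even with noiseless inputs. The proof is the same without the cap and, for small steps, with the first neuron frozen at $e_1$. Theorem 1 of Demir and Ozmehmet is therefore false as stated. Their proof rescales the pair so that $\|S_m\|\le1$. This rescaling changes the learning dynamics, so it has to be part of the hypotheses.

## 5. Application to linear discriminant analysis

Consider i.i.d. labelled samples in the unit ball, drawn from finitely many classes. Suppose that the within-class scatter $S_w$ has least eigenvalue $b>0$, and take

$$A=S_m=S_b+S_w,\qquad B=S_w.$$

The $e_i$ are then Fisher's discriminant directions, with discriminant ratios $\lambda_i-1$. Suppose that the first $m$ ratios are simple. The matrix $S_b$ may be singular, and the remaining ratios may coincide, as they must when there are fewer classes than dimensions.

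At each step draw two new samples. Let $g$ be the first minus the running overall mean, and let $h$ be the second minus the running mean of its class. The means are computed from earlier samples and are initially zero. Given the past, $g$ and $h$ are independent, and the biases of $gg^T$ and $hh^T$ are quadratic in the errors of the means. The law of the iterated logarithm gives $\varepsilon(n)=O(n^{-1}\log\log n)$ almost surely.

Since $S_w\preceq S_m\preceq I$, we have $\Gamma\le b^{-2}$. Theorem 1 thus applies to the local rule (4) with

$$\kappa\ge10^4\big(1+2\log(1/b)\big),\qquad \eta(n)=\frac{\log(n+2)}{n+2}.$$

From any initialization satisfying (A4), the network almost surely learns the first $m$ discriminant directions in order, with error $o(n^{-\gamma})$ for every $\gamma<1/2$. It stores the weights and the running means, and no scatter matrix.

## 6. Conclusion

Under (A1)–(A4), with $\|B\|\le1$, capped steps and a logarithmic lateral gain, the laterally connected Hebbian network converges almost surely to the ordered generalized eigenvectors. Neither commutativity nor sequential training is needed. The exact gain for local stability on all pairs is $\max(1,\|B\|)$. Whether global convergence holds between this threshold and (5), and in particular for $\kappa=1$, remains open.
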